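# Estimating an exceedance probability from monotone computer codes for a whole class of input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies how accurately $n$ trials of a monotone computer code, each revealing whether a threshold is exceeded, can determine the exceedance probability under all the input distributions of a class at once. The nominal inputs are $d\ge2$ independent variables. The class consists of the distributions whose likelihood ratio is a product of bounded factors in $k\le d-1$ variables each. The error is absolute and uniform over the class, its expectation is taken in the worst case over monotone codes, and $d$ is fixed. First, the best error allowed by the nested uniform sampling of Bousquet (2010) is shown to have exact order $n^{-(d+1)/((k+2)(d-1))}$. Second, over all sequential designs, the exact order is $n^{-1/2-1/(2(d-1))}$ for $k=1$ and $n^{-1/k}$ for $k\ge3$. Third, for $k=2$ and $d\ge4$ the order $n^{-1/2}$ is unattainable: the best error lies between constant multiples of $n^{-1/2}(\log n)^{3/4}$ and $n^{-1/2}(\log n)^{3/2}$. Nested uniform sampling is thus rate-optimal for $k=0$ and $k=d-1$, and loses a power of $n$ in every intermediate case.

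**Keywords** Exceedance probability · Monotone computer code · Input uncertainty · Minimax lower bound · Multilevel Monte Carlo

## 1 Introduction

A reliability study produces a number, such as the probability that a river overtops a dyke. This number depends on an expensive code $G$ and on a distribution for its $d$ inputs. The distribution is often revised after the computing budget has been spent. One then needs
$$p(f)=\int \mathbb 1_{\{G(x)\le0\}}f(x)\,dx$$
for many densities $f$. Some of them are selected in view of the results, for instance the least favourable density of a class. An error bound for each fixed $f$ does not cover such a choice, so the error must be controlled uniformly in $f$.

When $G$ is monotone, each trial settles its sign on a whole orthant. De Rocquigny (2009) used this to enclose the probability between deterministic bounds. Bousquet (2010, 2012) formalized the method and built statistical estimators from points sampled in the nested non-dominated spaces. The discussion in Bousquet (2010) observes that the bounds can be recomputed for a new $f$ without any new trial, and suggests studying them over a variational class of input distributions.

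Later work concerns the estimation of the failure surface (Bousquet et al. 2018) and the approximation of monotone functions in high dimension (Kunsch 2019); see Bousquet (2024) for a review. Outside the monotone setting, changes of distribution are usually handled by reweighting a sample (Beckman and McKay 1987, Lemaître et al. 2015).

Two rates frame the problem. The deterministic bounds hold for all $f$, but their worst-case width has order $n^{-1/(d-1)}$. For one fixed $f$, the much smaller error $n^{-1/2-1/(d-1)}$ is possible. These are the classical rates for integrating a monotone function of $d-1$ variables (Novak 1992, Papageorgiou 1993).

The present article determines how much of the second rate survives over a variational class. The classes are indexed by the order $k$ of the interactions they allow: $k=1$ corresponds to independent inputs and $k=2$ to pairwise dependence. The best uniform errors have the following orders, for $k\le d-1$.

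| Class | Nested uniform sampling | Best sequential design |
|---|---|---|
| $k=0$ (one distribution) | $n^{-\frac12-\frac1{d-1}}$ | $n^{-\frac12-\frac1{d-1}}$ |
| $k=1$ | $n^{-\frac{d+1}{3(d-1)}}$ | $n^{-\frac12-\frac1{2(d-1)}}$ |
| $k=2$, $d=3$ | $n^{-\frac12}$ | $n^{-\frac12}$ |
| $k=2$, $d\ge4$ | $n^{-\frac{d+1}{4(d-1)}}$ | between $n^{-\frac12}(\log n)^{\frac34}$ and $n^{-\frac12}(\log n)^{\frac32}$ |
| $k\ge3$ | $n^{-\frac{d+1}{(k+2)(d-1)}}$ | $n^{-\frac1k}$ |

The closest earlier results known to us concern parametric integration (Heinrich and Sindambiwe 1999, Heinrich 2001, 2024), from which we take the multilevel idea. The powers of $n$ in the last column are those found there for a $C^1$ integrand with $k$ parameters and $d-1-k$ integration variables. That problem corresponds to perturbing a single factor of $f$, with a smooth failure surface observed exactly. Here all factors vary together, no smoothness is assumed, and a trial returns one bit. Neither the rates for nested sampling nor the logarithmic lower bound follow from those results.

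Section 2 gives the framework and a first lower bound. Section 3 treats nested sampling and Section 4 treats arbitrary designs. A Discussion section lists what remains open. The proofs are gathered in the Appendix.

## 2 Estimation over a variational class

### 2.1 Assumptions and definitions

**Assumption 1.** The nominal inputs are independent and have been transformed to be uniform on $\mathbb U=[0,1)^d$, with $d\ge2$.

**Assumption 2.** The code $G$ is Borel and increasing for the coordinatewise order $\preceq$. A trial at $v$ returns the signature $\xi_v=\mathbb 1_{\{G(v)\le0\}}$.

Continuity is not assumed. The failure set $A=\{G\le0\}$ is therefore an arbitrary Borel *lower set* of $\mathbb U$: if $x\preceq y$ and $y\in A$, then $x\in A$.

**Definition 1** Fix $K>1$ and $0\le k\le d-1$. The class $\mathcal D_k$ consists of the probability densities on $\mathbb U$ of the form
$$f(x)=\prod_{e\subset\{1,\dots,d\},\ |e|=k}f_e(x_e),\qquad 0\le f_e\le K,$$
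where $x_e=(x_i)_{i\in e}$ and the $f_e$ are Borel. In particular $\mathcal D_0=\{1\}$.

A design of experiments (DoE) of size $n$ draws $v_1,\dots,v_n$ successively. Each point follows a law that may depend on the *past*, meaning the previous points, their signatures and auxiliary random variables. An estimator is a family of statistics $\hat p(f)$, $f\in\mathcal D_k$, computed from the same information.

**Definition 2** The loss of an estimator is $L=\sup_{f\in\mathcal D_k}|\hat p(f)-p(f)|$. The *risk* of a DoE is $\inf_{\hat p}\sup_A\mathrm E[L]$, with outer expectation if necessary. The infimum of the risks of all DoEs of size $n$ is denoted $\mathcal R_n$.

Throughout, $n\ge2$, and the symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $d$, $k$ and $K$. We write $\mathbf 1=(1,\dots,1)$ and set
$$\alpha=\begin{cases}\frac12+\frac{2-k}{2(d-1)}&\text{if }k\le2,\\[2pt] \frac1k&\text{if }k\ge2,\end{cases}\qquad\qquad \beta=\frac{d+1}{(k+2)(d-1)}.$$
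One has $\beta=\alpha$ for $k\in\{0,d-1\}$, and $\frac1{d-1}<\beta<\alpha$ otherwise.

### 2.2 Basic properties

The estimators built below have the form $\hat p(f)=\int\hat g f$. For them $L\lesssim\|\hat g-\mathbb 1_A\|_{(k)}$, where
$$\|g\|_{(k)}=\sup_{0\le f_e\le1}\Big|\int g\prod_{|e|=k}f_e\Big|\le\|g\|_{L^1}.$$
For $k=1$ this is the cut norm of Frieze and Kannan (1999). A *cell of level $j$* is a half-open dyadic cube of side $2^{-j}$ in $\mathbb U$.

**Lemma 1** *Fix a family of level-$j$ cells having at most $P$ distinct projections on each set of $k$ coordinates. Let $g_1,\dots,g_N$ be martingale differences whose values are functions constant on these cells and zero elsewhere, with $\|g_t\|_{L^1}\le b$. Then $\mathrm E\|\sum_t g_t\|_{(k)}\lesssim b\sqrt{NP}$.*

Lower bounds will be proved for the following simpler problem.

**Lemma 2** *Let $\mathcal S$ be a finite Borel partition of $[0,1)^k$, trivial if $k=0$, and put $p_S=\mathrm{Vol}\big(A\cap(S\times[0,1)^{d-k})\big)$. From any estimator one can compute statistics $\hat p_S$ such that $\sum_{S\in\mathcal S}|\hat p_S-p_S|\lesssim L$.*

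Extend $A$ to the lower set $\tilde A=A\cup\{x\in\mathbb R^d:\min_i x_i<0\}$ of $\mathbb R^d$. For $y\in[-1,1]^{d-1}$ define the diagonal height
$$h(y)=\inf\{t:(y,0)+t\mathbf 1\notin\tilde A\}\in[0,1].$$
By monotonicity, $h$ is 1-Lipschitz for the supremum norm.

Let $A_j$ be the union of the level-$j$ cells whose lowest corner lies in $A$. Then $A\subset A_j\subset A_{j-1}$. A point $(y,0)+t\mathbf 1$ of $A_j\setminus A$ satisfies $h(y)\le t\le h(y)+2^{-j}$, so that
$$\mathrm{Vol}(A_j\setminus A)\le2^{d-1-j}.\tag{1}$$

### 2.3 A first lower bound

**Example 1** Let $1\le D\le d-1$ and $m\ge1$. Put $c(x)=(\lfloor mx_1\rfloor,\dots,\lfloor mx_D\rfloor)$, and let $|c|$ be the sum of the entries of $c$. The $m^D$ boxes
$$Q_c=\Big\{x\in\mathbb U:\ c(x)=c,\ \ 1-\tfrac{|c|+1}{Dm}\le x_d<1-\tfrac{|c|}{Dm}\Big\}$$
have volume $q=1/(Dm^{D+1})$. For any lower subsets $E_c$ of the $Q_c$, the set
$$A=\Big\{x\in\mathbb U:\ x_d<1-\tfrac{|c(x)|+1}{Dm}\Big\}\cup\bigcup_cE_c\tag{2}$$
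is a lower set. Indeed, let $x\preceq y\in A$. If $c(x)\ne c(y)$, then $|c(x)|+1\le|c(y)|$ and $x$ belongs to the first part of (2). The case $c(x)=c(y)$ is immediate.

Filling these boxes at random, as in the method of Bakhvalov (1959), gives the next result.

**Proposition 1** *One has $\mathcal R_n\gtrsim n^{-\alpha}$.*

## 3 The accuracy of nested sampling

After $t$ trials, let $\mathbb U_t^-$ be the set of points lying below a failed trial, and $\mathbb U_t^+$ the set of points lying above a safe one. The non-dominated space is $\mathbb U_t=\mathbb U\setminus(\mathbb U_t^-\cup\mathbb U_t^+)$. Its volume $w_t$ is the width of the deterministic bounds under the nominal distribution. *Nested uniform sampling* draws $v_t$ uniformly in $\mathbb U_{t-1}$.

**Lemma 3** *Under nested uniform sampling, $\mathrm E[w_t]\lesssim t^{-1/(d-1)}$ for every $A$ and $t\ge1$.*

Let $\Pi_j$ spread the mass that a measure gives to each level-$j$ cell uniformly over that cell. With $n_0=\lfloor n/2\rfloor$ and $2^j\asymp n^\beta$, define
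$$\hat g=\frac1{n-n_0}\sum_{t=n_0+1}^n\Pi_j\big(\mathbb 1_{\mathbb U_{t-1}^-}+w_{t-1}\xi_{v_t}\delta_{v_t}\big).\tag{3}$$
For $f=1$ this gives one of the unbiased estimators of Bousquet (2010). The smoothing matters when $k\ge1$. Without it, a density vanishing at the design points would cancel all the sampled terms.

The lower bound also covers moderate importance sampling. For $\Lambda\ge1$, call a DoE *$\Lambda$-diffuse* if, given the past, each $v_t$ has a density bounded by $\Lambda/w_{t-1}$.

**Theorem 1** *Under Assumptions 1 and 2, let $0\le k\le d-1$.*

*(i) Under nested uniform sampling, the estimator (3) satisfies $\sup_A\mathrm E[L]\lesssim n^{-\beta}$.*

*(ii) Every $\Lambda$-diffuse DoE of size $n$ has risk $\gtrsim n^{-\beta}$, with a constant that also depends on $\Lambda$.*

For independent inputs ($k=1$) and $d\ge6$, no treatment of such a sample reaches the order $n^{-1/2}$.

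## 4 The accuracy of the best designs

### 4.1 A multilevel scheme

The designs of this section estimate the differences $\Delta_j=\mathbb 1_{A_{j-1}}-\mathbb 1_{A_j}$ separately.

A *column of level $j\ge0$* is a half-open dyadic cube $B$ of side $2^{-j}$ in $[-1,1)^{d-1}$. Its *children* are the columns of level $j+1$ that it contains. Let $y_B$ be its lowest corner, and let $z_B$ be the lowest point of $(y_B,0)+2^{-j}\mathbb Z\mathbf 1$ outside $\tilde A$. The column is *located* when $z_B$ is known.

For $j\ge1$, let $g_B$ be $2^{(j+1)(d-1)}$ times the indicator of $z_B+[0,2^{-j})^d$ if this cube lies in $A_{j-1}$. Otherwise let $g_B=0$.

**Lemma 4** *For $j\ge1$, the mean of $g_B$ over the columns of level $j$ is $\Delta_j$, and $\|g_B\|_{L^1}\le2^{d-1-j}$. A bounded number of trials locates a column of level 0. A bounded number of trials locates a child $B$ of a located column and determines $g_B$.*

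> **Multilevel scheme** (parameters $j_0\le j_1$ and sample sizes $N_j$)
>
> *Initialization.* Locate all the columns of level $j_0$. This determines $A_{j_0}$.
>
> *Step $j$, for $j_0<j\le j_1$.* Draw $N_j$ columns of level $j$ and let $\hat\Delta_j$ be the mean of their functions $g_B$. One of two rules is used at all steps.
>
> (a) *Paths* ($N_j$ nonincreasing in $j$). Take the columns containing the first $N_j$ points of a single iid uniform sequence in $[-1,1)^{d-1}$.
>
> (b) *Trees* ($N_j$ a multiple of $2^j$). Draw $2^{-j}N_j$ independent uniform columns of level 0. Give each drawn column two independent uniform children, down to level $j$.
>
> *Output.* $\hat g=\mathbb 1_{A_{j_0}}-\sum_j\hat\Delta_j$.

By Lemma 4, both rules use $\lesssim2^{j_0(d-1)}+\sum_jN_j$ trials. When $k\ge3$, most of the samples are needed at the finest level, where independent columns would each cost about $\log n$ trials. Trees remove this factor by sharing the work among neighbouring columns. The next proposition shows that the resulting dependence is harmless.

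**Proposition 2** *The bound $\mathrm E\|\hat\Delta_j-\Delta_j\|_{(k)}\lesssim2^{j(k-2)/2}N_j^{-1/2}$ holds for paths with any $k$, and for trees with $k\ge3$.*

### 4.2 Minimax rates

**Theorem 2** *Under Assumptions 1 and 2, let $0\le k\le d-1$. If $k\ne2$ or $d=3$, then*
$$\mathcal R_n\asymp n^{-\alpha}.$$
*If $k=2$ and $d\ge4$, then $\mathcal R_n\lesssim n^{-1/2}(\log n)^{3/2}$.*

For one distribution, monotonicity adds $1/(d-1)$ to the Monte Carlo exponent $1/2$. Over $\mathcal D_1$, exactly half of this gain remains. For $k\ge2$ none remains, but the exponent no longer depends on $d$. In the exceptional case a logarithm is necessary.

**Theorem 3** *Under Assumptions 1 and 2, if $k=2$ and $d\ge4$, then*
$$\mathcal R_n\gtrsim n^{-1/2}(\log n)^{3/4}.$$

The hard failure sets are stacks of monotone curves, each perturbed by tents at about $\log n$ scales. Such perturbations, and the exponent $3/4$, come from the theory of random matchings (Ajtai et al. 1984, Shor 1986, Leighton and Shor 1989). Here, curves passing close to one another share their random signs. The tents are arranged so that a trial uncovers at most two signs on average.

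**Example 2** Take $d=8$ and $k=1$. In the worst case, a uniform accuracy $\varepsilon$ requires a number of trials of order $\varepsilon^{-7}$ with the deterministic bounds, $\varepsilon^{-7/3}$ with nested uniform sampling and its best estimator, and $\varepsilon^{-7/4}$ with the best DoE.

## 5 Discussion

### 5.1 Main results

Nested uniform sampling has the optimal worst-case order for the two tasks for which it was introduced: bounding the probability, and estimating it under one distribution. For $1\le k\le d-2$, two successive polynomial improvements over the recomputed bounds are possible. The first only changes the estimator, and the second requires a different DoE. Since the error is uniform, the guarantees also apply to the largest probability over any subclass of $\mathcal D_k$, even one chosen after the trials.

The lower bounds only use perturbations of the joint law of $k$ given inputs, and $K$ may be arbitrarily close to 1. They remain valid when the value of $G$ is observed, because $1-\mathbb 1_A$ is itself an increasing code.

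### 5.2 Remaining questions

The exact power of the logarithm for $k=2$ and $d\ge4$ is not determined here. The constants have not been optimized, and those of the upper bounds grow quickly with $d$. Relative errors for very small probabilities, and classes with smooth or unbounded factors, are not covered.

## A Proofs for Section 2

**Proof (Lemma 1)** Let $g$ be constant on the cells of the family and zero elsewhere. Write a point as $z+u$, where $z$ is the lowest corner of its cell. For fixed $u$, the sum $\sum_zg(z)\prod_ef_e(z_e+u_e)$ is affine in each of at most $\binom dkP$ numbers $f_e(z_e+u_e)\in[0,1]$. Its absolute value is therefore maximized with all these numbers in $\{0,1\}$.

Integrating over $u$ gives $\|g\|_{(k)}\le\max_T|\int_Tg|$, where $T$ ranges over a fixed family of at most $2^{\binom dkP}$ sets. For each $T$, the variables $\int_Tg_t$ are martingale differences bounded by $b$. The Azuma–Hoeffding inequality and a union bound conclude. ∎

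**Proof (Lemma 2)** The case $k=0$ is trivial. Otherwise let $\eta=\frac12\min(1,K-1)$. Let $s:[0,1)^k\to\{-1,1\}$ take a constant value $s_S$ on each $S$, and let $\bar s$ be its mean. Then $f_s=1+\eta(s-\bar s)$ belongs to $\mathcal D_k$, and
$$\sum_Ss_Sp_S=\frac{p(f_s)-p(1)}\eta+\bar s\,p(1).$$
Replacing $p$ by $\hat p$ estimates all these sums within $(1+2/\eta)L$. Choose $(\hat p_S)$ to minimize the largest discrepancy between $\sum_Ss_S\hat p_S$ and these estimates. Then
$$\sum_S|\hat p_S-p_S|=\max_s\sum_Ss_S(\hat p_S-p_S)\le2(1+2/\eta)L.\qquad∎$$

**Proof (Proposition 1)** In Example 1 take $D=d-1$ if $k\le1$, and $D=k$ otherwise. Put $m=\lceil(2n)^{1/D}\rceil$. Let each $E_c$ be empty or equal to $Q_c$, independently and with equal probabilities. Let $\mathcal S$ be the partition into cubes of side $1/m$.

Given the data, the boxes containing no trial are still independent and fair. Let $u_S\le m^{D-k}$ be the number of them lying over $S$, so that $\sum_Su_S\ge m^D/2$. By symmetry and Khinchine's inequality, the conditional expectation of $\sum_S|\hat p_S-p_S|$ is
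$$\gtrsim q\sum_S\sqrt{u_S}\ \ge\ q\,m^{-(D-k)/2}\sum_Su_S\ \gtrsim\ m^{-1-(D-k)/2}\asymp n^{-\alpha}.$$
Lemma 2 concludes. ∎

## B Proofs for Section 3

**Proof (Lemma 3)** The set $\mathbb U_t$ contains every point lying between two of its points for $\preceq$. It therefore meets each line of direction $\mathbf 1$ in an interval. Put $\rho=2^{-d-1}w_t$. The points $v\in\mathbb U_t$ for which $v-\rho\mathbf 1$ or $v+\rho\mathbf 1$ is outside $\mathbb U_t$ have volume at most $2^d\rho=w_t/2$. A trial at any other point of $\mathbb U_t$ removes a volume at least $\rho^d$, whatever its signature.

By Jensen's inequality, $e_t=\mathrm E[w_t]$ satisfies $e_t-e_{t+1}\gtrsim e_t^d$. Hence $e_{t+1}^{1-d}-e_t^{1-d}\gtrsim1$, and the result follows. ∎

**Proof (Theorem 1 (i))** The $t$-th term of (3) differs from $\Pi_j\mathbb 1_A$ by
$$\Pi_j\big(w_{t-1}\xi_{v_t}\delta_{v_t}-\mathbb 1_{A\cap\mathbb U_{t-1}}\big).$$
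These are martingale differences of $L^1$ norm at most $2w_{n_0}$. Apply Lemma 1 with $P=2^{jk}$, conditionally on the first $n_0$ trials. Since $\Pi_j$ fixes $\mathbb 1_{A_j}$, inequality (1) gives $\|\Pi_j\mathbb 1_A-\mathbb 1_A\|_{L^1}\lesssim2^{-j}$. With Lemma 3,
$$\mathrm E[L]\lesssim2^{jk/2}n^{-1/2-1/(d-1)}+2^{-j}\asymp n^{-\beta}.\qquad∎$$

The lower bound requires a control of the information carried by several points in one box.

**Lemma 5** *For $1\le a\le\nu$ let $\ell_a(v)=s_a+vy_a$. The $y_a\in[0,1]$ are distinct, and $s_a\in[0,k]$ is an affine function of $\theta\in[-1,1]$ with derivative $\dot s_a$. Let $(V,W)$ be uniform on $[0,1]\times[-1,k+2]$, and let $\pi_\theta$ be the law of $(\mathbb 1_{\{\ell_a(V)\le W\}})_{a\le\nu}$. With $\rho_{ab}=|s_a-s_b|+|y_a-y_b|$,*
$$\sum_\xi\Big(\sqrt{\pi_1(\xi)}-\sqrt{\pi_{-1}(\xi)}\Big)^2\lesssim\nu^2\int_{-1}^1\sum_a\dot s_a^2\Big(1+\sum_{b\ne a}\frac1{\rho_{ab}}\Big)d\theta.$$

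**Proof** One has $(k+3)\pi_\theta(\xi)=\int_0^1\max(T_\xi,0)\,dv$, where
$$T_\xi=\min\Big(k+2,\ \min_{\xi_a=0}\ell_a\Big)-\max\Big(-1,\ \max_{\xi_a=1}\ell_a\Big)$$
is concave in $v$. Let $I_{a,\xi}$ be the interval of those $v\in[0,1]$ such that, for all $b\ne a$, $\ell_b(v)<\ell_a(v)$ if $\xi_b=1$ and $\ell_b(v)>\ell_a(v)$ if $\xi_b=0$. The values $\ell_a(v)$ are distinct for all but finitely many $v$. Differentiation under the integral therefore gives
$$|\dot\pi_\theta(\xi)|\le\sum_a|\dot s_a|\,|I_{a,\xi}|.$$
For each $a$, at most $2\nu$ of the intervals $I_{a,\xi}$ are nonempty.

Let $I=I_{a,\xi}$ be nonempty, with midpoint $v_0$, and put $d_b=|\ell_b(v_0)-\ell_a(v_0)|$. As $\ell_b-\ell_a$ keeps its sign on $I$, we have $|I|\,|y_a-y_b|\le2d_b$. Also $|s_a-s_b|\le d_b+|y_a-y_b|$. Together these give $|I|\rho_{ab}\le5d_b$.

Moreover $T_\xi(v_0)\ge\min(1,\min_{b\ne a}d_b)$, and concavity gives $\int_IT_\xi\ge|I|\,T_\xi(v_0)/2$. Consequently
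$$\frac{|I|^2}{\pi_\theta(\xi)}\lesssim\frac{|I|}{T_\xi(v_0)}\le1+5\sum_{b\ne a}\frac1{\rho_{ab}}.$$

By the Cauchy–Schwarz inequality, the Fisher information satisfies
$$\mathcal I(\theta)=\sum_{\xi:\,\pi_\theta(\xi)>0}\frac{\dot\pi_\theta(\xi)^2}{\pi_\theta(\xi)}\lesssim\nu^2\sum_a\dot s_a^2\Big(1+\sum_{b\ne a}\frac1{\rho_{ab}}\Big).$$
The left side of the statement is at most $\frac12\int_{-1}^1\mathcal I(\theta)d\theta$. To see this, integrate the derivative of the Lipschitz function $\sqrt{\pi_\theta(\xi)+\epsilon}$ and let $\epsilon\to0$. ∎

**Proof (Theorem 1 (ii))** Constants may depend on $\Lambda$. By Proposition 1 we may assume that $1\le k\le d-2$ and that $n$ is large. We use Example 1 with $D=d-1$ and $m=\lceil(2n)^{1/(d-1)}\rceil$, and the hypercube method of Assouad (1983).

*Step 1: reduction to an iid sample.* For a set (2), a box containing no trial is entirely non-dominated, since both $E_c=\emptyset$ and $E_c=Q_c$ agree with the data. Hence $w_t\ge nq$ for $t\le n$.

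The DoE can be simulated by rejection from iid uniform points $X_1,X_2,\dots$. If $\varphi$ is the conditional density of $v_t$, accept a candidate $X$ with probability $w_{t-1}\varphi(X)/\Lambda$. The expected total number of candidates is at most $\Lambda/q$. Thus $N=\lceil8\Lambda/q\rceil$ candidates suffice with probability at least $7/8$.

*Step 2: the prior.* Let $r$ be a positive integer, and let $\mathcal S$ be the partition of $[0,1)^k$ into cubes of side $1/(mr)$. In each box use coordinates $u\in[0,1)^d$, obtained by an increasing affine rescaling. For $\sigma\in[-1,1]^{\mathcal S}$ and a point $x$ of a box lying over $S$, put
$$s(x)=u_1+\dots+u_k-\frac{\sigma_S}2\min_{i\le k}\mathrm{dist}(u_i,r^{-1}\mathbb Z).$$
In each box, $s$ is continuous, takes values in $[0,k]$, and has slope at least $1/2$ in each of $u_1,\dots,u_k$. Take
$$E_c=\{x\in Q_c:\ s(x)+V_cu_d\le W_c\},$$
where the $(V_c,W_c)$ are independent and distributed as in Lemma 5.

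A point of a box fails with probability $(k+2-s(x)-u_d/2)/(k+3)$. There are $m^{d-1-k}$ boxes over each $S$. Therefore, with $b_S$ independent of $\sigma$,
$$\mathrm E_\sigma[p_S]=b_S+\gamma\sigma_S,\qquad\gamma\asymp(mr)^{-k-1},\qquad\sqrt{\mathrm{Var}_\sigma[p_S]}\lesssim\gamma\,r\,m^{-(d-1-k)/2}.\tag{4}$$

*Step 3: neighbouring hypotheses.* Let $\theta=\sigma_S$ vary, the other coordinates of $\sigma$ being fixed. Let $H$ be the Hellinger distance between the laws of $(X_a,\xi_{X_a})_{a\le N}$ for $\theta=\pm1$. Given the points, the signatures in different boxes are independent, and those outside the boxes are deterministic. So $H^2$ is at most the expected sum, over the boxes, of the bounds of Lemma 5, with $y_a$ the last local coordinate of $X_a$.

We have $|\dot s_a|\le1/r$, and $\dot s_a=0$ unless $X_a$ lies in a box and over $S$. This event has probability $qm^{d-1-k}r^{-k}$. Given such an $X_a$, the number of other points in its box is binomial with mean at most $Nq\lesssim1$, and these points are uniform in the box. For a uniform point, the pair $(s,u_d)$ has a density at most 2 on $[0,k]\times[0,1]$. Hence $1/\rho_{ab}$ has a bounded conditional expectation. Altogether,
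$$H^2\lesssim m^{d-1-k}r^{-k-2}.$$

Choose $r\asymp m^{(d-1-k)/(k+2)}$ large enough that $H\le1/4$. By Step 1, the laws of the data of the DoE for $\theta=\pm1$ are within total variation distance $\frac14+\frac18+\frac18=\frac12$.

*Step 4: conclusion.* Take $\sigma$ uniform on $\{-1,1\}^{\mathcal S}$. Step 3 gives $\mathrm E|\hat p_S-b_S-\gamma\sigma_S|\ge\gamma/2$. Since $1\le k\le d-2$, the standard deviation in (4) is $o(\gamma)$. For large $n$ it follows that
$$\mathrm E\sum_S|\hat p_S-p_S|\ge(mr)^k\frac\gamma4\asymp\frac1{mr}\asymp n^{-\beta}.$$
Lemma 2 concludes. ∎

## C Proofs for Section 4

**Proof (Lemma 4)** Let $z$ be the lowest corner of a level-$j$ cell of $A_{j-1}\setminus A_j$. Then $z\notin\tilde A$. The point $z-2^{-j}\mathbf 1$ lies below the lowest corner of the parent cell, so it belongs to $\tilde A$. Hence $z=z_B$ for exactly one column $B$. Conversely, a nonzero $g_B$ is supported on such a cell. As there are $2^{(j+1)(d-1)}$ columns, the first assertion follows.

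The last coordinate of $z_B$ is within $2^{-j}$ of $h(y_B)$. Since $h$ is 1-Lipschitz with values in $[0,1]$, only a bounded number of candidates for $z_B$ have to be tested, either at level 0 or once the parent is located. One more trial, at the lowest corner of the parent cell, determines $g_B$. ∎

**Proof (Proposition 2)** For paths, the $N_j$ columns are iid uniform. Lemma 1 applies with $P=2^{jk}$ and $b\lesssim2^{-j}$.

For trees, let $B$ be a column of level $i\le j$. Its descendants of level $j$ are the columns $B(r)$ with lowest corner $y_B+r$, where $r\in2^{-j}\mathbb Z^{d-1}\cap[0,2^{-i})^{d-1}$. Let $\bar g_B$ be the mean of $g_{B(r)}$ over $r$. Let $Z_i$ be the mean of $\bar g_B$ over the $M_i=2^{i-j}N_j$ columns drawn at level $i$, counted with multiplicity. Put $Z_{-1}=\Delta_j$, and note that $Z_j=\hat\Delta_j$.

Given the earlier generations, the columns of level $i$ are independent and $Z_i$ has mean $Z_{i-1}$. By symmetrization with independent signs $\epsilon_B$, and then convexity,
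$$\mathrm E\|Z_i-Z_{i-1}\|_{(k)}\le\frac2{M_i}\max_r\mathrm E\Big\|\sum_B\epsilon_Bg_{B(r)}\Big\|_{(k)}.$$

For fixed $r$, all the points $z_{B(r)}$ belong to $(r,0)+2^{-j}\mathbb Z\mathbf 1+2^{-i}\mathbb Z^d$. This set is a union of $2^{j-i}$ cosets of $2^{-i}\mathbb Z^d$. The cells involved thus have at most $P=2^{j-i}2^{ik}$ projections on any $k$ coordinates. Lemma 1 gives
$$\mathrm E\|Z_i-Z_{i-1}\|_{(k)}\lesssim2^{-j}\sqrt{P/M_i}=2^{i(k-2)/2}N_j^{-1/2}.$$
For $k\ge3$, the sum over $0\le i\le j$ is of the order of its last term. ∎

**Proof (Theorem 2)** The lower bound is Proposition 1. By (1) and Proposition 2, the multilevel scheme satisfies
$$\mathrm E[L]\lesssim2^{-j_1}+\sum_{j_0<j\le j_1}2^{j(k-2)/2}N_j^{-1/2}.$$

- For $k\le1$, use paths with $2^{j_0(d-1)}\asymp n$, $2^{j_1}\asymp n^2$ and $N_j=\lceil n2^{-(j-j_0)/2}\rceil$. The sum is bounded by a decreasing geometric series, and the error is $\lesssim2^{j_0(k-2)/2}n^{-1/2}\asymp n^{-\alpha}$.
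- For $k=2$ and $d=3$, take $j_0=j_1$ with $4^{j_0}\asymp n$.
- For $k=2$ and $d\ge4$, use paths with $j_0=0$, $j_1=\lceil\log_2n\rceil$ and $N_j=\lceil n/j_1\rceil$. The error is $\lesssim j_1^{3/2}n^{-1/2}$.
- For $k\ge3$, use trees with $j_0=0$, $2^{kj_1}\asymp n$ and $N_j=2^j\lceil n2^{-j-(j_1-j)/2}\rceil$. The $j$-th term is $\lesssim2^{-j_1}2^{-(j_1-j)/4}$, so the error is $\lesssim n^{-1/k}$.

In each case the number of trials is surely $\lesssim n$. Dividing $n$ by a constant gives a DoE of size $n$. Bounded values of $n$ are covered by $\mathcal R_n\le1$. ∎

**Proof (Theorem 3)** By Proposition 1 we may assume $n$ large. Write $(x,y)=(x_1,x_2)$.

*Step 1: a stack of curves.* Let $m=\lceil n^{1/3}\rceil$. For $c\in\{0,\dots,m-1\}^2$ put
$$b_c=\frac34-\frac{(m+1)c_1+mc_2}{8m^2},\qquad h_c(x)=b_c-\frac x4+\phi_c(x),$$
where $\phi_c$ is $\frac14$-Lipschitz and $|\phi_c|\le1/(16m)$.

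The numbers $b_c$ are $1/(8m^2)$-separated, and they decrease by at least $1/(8m)$ when $c_1$ or $c_2$ increases. So $h_c(x)\in[\frac18,\frac78]$ is nonincreasing in $x$ and in $c$. The set defined by $y\le h_c(x)$, with $c=(\lfloor mx_3\rfloor,\lfloor mx_4\rfloor)$, is therefore a lower set. Its marginal is
$$F(x,y)=m^{-2}\#\{c:\ y\le h_c(x)\}.$$

The prior below charges finitely many sets, so all the possible $F$ are constant on the parts of one finite partition. By Lemma 2, it suffices to bound $\mathrm E\|\hat F-F\|_{L^1}$ from below for any estimator $\hat F$.

*Step 2: tents.* The levels are the $J\asymp\log n$ integers $j$ with $n^{0.4}\le16^j\le n^{0.45}$. Put
$$\lambda_j=16^{-j},\quad\delta=\frac1{32\sqrt J},\quad\tau_j=\delta\lambda_j,\quad\mu_j=\frac J{2000\,n\lambda_j},\quad\kappa_j=\frac{\tau_j}{\mu_j}.$$
For large $n$ we have $\kappa_j\ge1/\delta$, $\ m^2\tau_j\ge m^2\mu_j\ge1$ and $\sum_j\tau_j\le1/(16m)$.

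Call $[i\lambda_j,(i+1)\lambda_j)$ an *admissible* interval of level $j$ if $i\bmod16\in\{4,\dots,11\}$. Let $T_j(x)=\delta\,\mathrm{dist}(x,\lambda_j\mathbb Z)$ on these intervals, and $T_j=0$ elsewhere. If $j<j'$ and both $T_j(x)$ and $T_{j'}(x)$ are positive, then $T_j(x)\ge4\tau_{j'}\ge8T_{j'}(x)$. Hence
$$T_j(x)>0\quad\Longrightarrow\quad\sum_{j'>j}T_{j'}(x)\le T_j(x)/7.\tag{5}$$

*Step 3: the prior.* The $\phi_c$ are built level by level, starting from zero. Let $\phi_c^j$ and $h_c^j$ be the functions obtained *before* level $j$ is added. They are affine on each admissible interval $I$ of level $j$.

The curve $c$ is *alive* on $I$ if the slope $s$ of $\phi_c^j$ on $I$ satisfies $|s|\le1/8$. In that case $\pm T_j$ is added on $I$, with a fair sign independent of the earlier levels. Otherwise nothing is added on $I$. The conditions of Step 1 then hold.

The law of $\phi_c^j$ on $I$ depends neither on $c$ nor on how signs are shared among curves. Let $\pi_I$ be the law of its slope. This slope is a multiple of $\delta$, with mean zero and variance at most $J\delta^2$. By Chebyshev's inequality, a curve is alive with probability at least $15/16$.

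It remains to say how signs are shared. Take independent uniform variables $U_{j,c}\in[0,1)$, and let $x_I$ be the left end of $I$. A curve alive on $I$ with slope $s$ receives the *label*
$$\Big(\big\lfloor h_c^j(x_I)/\tau_j\big\rfloor,\ \ s,\ \ \big\lfloor U_{j,c}\lceil\kappa_j\pi_I(s)\rceil\big\rfloor\Big).$$
Each possible pair (interval, label) carries an independent fair sign, used by all the curves with that label. These curves form a *group* $\Gamma$. The label of a curve depends only on its own earlier signs and on $U_{j,c}$.

*Step 4: pairs of curves.* We claim that, for an admissible $I$ of level $j$ and $x\in I$,
$$\mathrm E\sum_{\Gamma\text{ on }I}|\Gamma|^2\le20m^4\mu_j,\qquad\mathrm E\,\#\{(c,c'):|h_c^j(x)-h_{c'}^j(x)|\le\tau_j\}\le37m^4\tau_j.\tag{6}$$

Follow two curves $c\ne c'$ along the admissible intervals containing $I$. Until their labels first coincide, they evolve as if their signs were independent. In the version with independent signs, the joint law of the two perturbations does not depend on $(c,c')$.

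In that version, on an interval $I'$ of level $i$, the last two entries of the labels agree with probability at most
$$\sum_{s:\,\pi_{I'}(s)>0}\frac{\pi_{I'}(s)^2}{\lceil\kappa_i\pi_{I'}(s)\rceil}\le\frac1{\kappa_i}.$$
Given $c$ and the two perturbations, at most $16m^2\tau_i+1\le17m^2\tau_i$ offsets $b_{c'}$ bring the heights at a given abscissa within $\tau_i$ of each other.

Summed over $c'\ne c$, the probability of a coincidence up to level $j$ is thus at most $17m^2\sum_{i\le j}\mu_i\le19m^2\mu_j$. Adding the pairs $c'=c$ gives the first bound in (6). For the second, add the $17m^2\tau_j$ close curves allowed by the independent version, and use $\mu_j\le\tau_j$.

*Step 5: a trial reads few signs.* Give the statistician all the $U_{j,c}$. To answer a trial at $(x,y)$ on curve $c$, go through the levels with $T_j(x)>0$ in increasing order. At such a level, every coarser admissible interval containing $x$ also has a positive tent at $x$. So the label is known from the signs already read.

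If the curve is not alive, then $h_c(x)=h_c^j(x)$ and we stop. Otherwise read its sign $\sigma$, and stop if $|y-h_c^j(x)-\sigma T_j(x)|>T_j(x)/7$. By (5), the signature is determined when we stop or run out of levels.

At least one of the two values of $\sigma$ causes a stop. Hence the $n$ trials read at most $2n$ distinct signs in expectation. Let $\mathcal G$ be the $\sigma$-algebra generated by the randomness of the method, the $U_{j,c}$, and the list of signs read with their values. Then $\hat F$ is $\mathcal G$-measurable. Given $\mathcal G$, the unread signs are independent and fair.

*Step 6: the unread mass.* Let $m^2\tau_j\rho_j(x,y)$ be the number of curves that are alive on an admissible level-$j$ interval containing $x$, whose sign there is unread, and which satisfy
$$|y-h_c^j(x)|<T_j(x)/2.\tag{7}$$
Put $\bar\rho=J^{-1}\sum_j\rho_j$. The second bound in (6) gives $\mathrm E\iint\rho_j^2\le37$, hence $\mathrm E\iint\bar\rho^2\le37$.

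Since $\int_IT_j=\tau_j\lambda_j/4$, writing $j(\Gamma)$ for the level of a group,
$$\iint\bar\rho=\frac1{4J}\sum_{\Gamma\text{ unread}}\frac{\lambda_{j(\Gamma)}|\Gamma|}{m^2}.$$
There are $1/(2\lambda_j)$ admissible intervals of level $j$. So the same expression, summed over all groups, has expectation at least $15/128$. By the Cauchy–Schwarz inequality, Step 5 and (6), the groups whose sign is read contribute in expectation at most
$$\frac1{4J}\Big(2n\sum_j10\lambda_j\mu_j\Big)^{1/2}=\frac1{40}.$$

Thus $\mathrm E\iint\bar\rho\ge1/12$. For an independent uniform point $(x,y)$, the Paley–Zygmund inequality gives
$$\mathrm P(\bar\rho>1/24)\gtrsim1.\tag{8}$$

*Step 7: a square function.* Fix $(x,y)$ and condition on $\mathcal G$. Reveal the unread signs one at a time, by increasing level, and consider the Doob martingale of $F(x,y)-\hat F(x,y)$.

Suppose $T_j(x)>0$, and consider the unread sign of a group $\Gamma$ on the level-$j$ interval containing $x$. Given the coarser signs, it affects only the curves of $\Gamma$. The corresponding increment has absolute value
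$$\frac1{2m^2}\Big|\sum_{c\in\Gamma}(\psi_c^+-\psi_c^-)\Big|,$$
where $\psi_c^\pm$ is the conditional probability of $\{y\le h_c(x)\}$ when this sign is $\pm1$. By (5), $\psi_c^+\ge\psi_c^-$, and the difference equals 1 under (7).

For each slope $s$, condition (7) leaves at most two values for the first entry of the label. So at most $2(\kappa_j+1/\delta)\le4\kappa_j$ groups contribute to $\rho_j(x,y)$. By the Cauchy–Schwarz inequality, the sum $Q^2$ of the squared increments satisfies
$$Q^2\ge\sum_j\frac{\tau_j^2\rho_j^2}{16\kappa_j}=\frac{\delta J}{32000\,n}\sum_j\rho_j^2\gtrsim\frac{J^{3/2}}n\,\bar\rho^2.$$

For any finite martingale with terminal value $M$ and sum of squared increments $Q^2$, one has $u\,\mathrm P(Q>u)\le3\,\mathrm E|M|$ for all $u>0$ (Burkholder 1973). Apply this conditionally on $\mathcal G$, with $u$ a small constant multiple of $J^{3/4}n^{-1/2}$. Taking expectations, integrating over $(x,y)$ and using (8) gives
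$$\mathrm E\|\hat F-F\|_{L^1}\gtrsim J^{3/4}n^{-1/2}.\qquad∎$$
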